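# The Memory–Regret Trade-off of Smooth Contextual Bandits with Continuous Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric bandit and reinforcement learning (RL) algorithms keep statistics for every cell of a partition of the context–action space. We ask how much of this memory is needed. For $\beta$-Hölder rewards, i.i.d. contexts in $[0,1]^p$ and actions in $[0,1]^q$, we characterize the minimax regret of learners with $m$ bits of memory, up to logarithmic factors, for all $\beta$, $p$, $q$ and $m$. The answer depends on one geometric quantity: the number of grid cubes needed to cover the graph of a near-optimal policy. For $\beta\le2$, the regret over $T$ rounds is $\widetilde\Theta\big(T^{(\beta+d)/(2\beta+d)}+Tm^{-\beta/p}\big)$, where $d=p+q$, so the memory term does not depend on the action dimension. This formula fails for every $\beta>2$, even with scalar actions. When $q$ is large, the memory term stays at $Tm^{-2/p}$ however smooth the rewards are. The results extend to smooth episodic MDPs under a mixing condition.

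## 1 Introduction

In dosing, pricing and resource allocation, a learner observes a continuous context and chooses a continuous action. If the reward is known only to be smooth, the usual method divides the context–action space into cubes and fits a local model in each. This attains the minimax regret, but uses about $T^{d/(2\beta+d)}$ cubes. Storage is a real constraint for small controllers, and Sinclair et al. [14] treat it as a performance criterion alongside regret.

Without contexts, almost all of this storage can be avoided [8, 20]. With contexts, the learner must at least remember a policy. For Lipschitz rewards, one action per context cell describes a good policy. For smoother rewards this description is too crude, because the best action can change many times inside a cell of the statistically optimal size. To our knowledge, no space lower bound is known even in the Lipschitz case, and that entry is empty in the comparison table of [14].

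This leaves two questions. **(1) Can a learner attain the minimax regret with no more memory than it takes to store a good policy? (2) How much memory is that, and what regret is possible with less?** Our contributions are the following.

- We introduce the *selection number* $\kappa(w)$, the worst-case number of cubes of side $w$ needed to offer a $w^\beta$-optimal action at every context.
- We give an algorithm, Probe-and-Archive, with $\widetilde O(\kappa(w))$ bits of memory and regret $\widetilde O(w^{-d-\beta}+Tw^\beta)$.
- We prove a matching lower bound, which holds even if the memory is written by an oracle that knows the rewards. This answers the first question affirmatively and characterizes the trade-off.
- We show that $\kappa(w)\asymp w^{-p}$ if and only if $\beta\le2$. For $\beta>2$ we find its exact order when $q$ is large, and give upper and lower bounds otherwise.

## 2 Related Work

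Slivkins [15] established the optimal regret for Lipschitz contextual bandits. The AdaQL algorithm [14] attains this rate in episodic RL with space $O(HT^{d/(d+2)})$. Both allow adversarial contexts and adapt to the zooming dimension, which we do not attempt. Higher smoothness has been studied with finitely many actions [7], without contexts [9], and in MDPs [10]. As in [9, 10], we treat each cube as a misspecified linear model.

Without contexts, a constant number of words suffices for finitely many arms [8], and $O(\log T)$ bits suffice for Lipschitz bandits [20]. Memory–regret trade-offs are also known for streaming bandits [6] and for experts [12, 13]. Table 1 compares the closest results.

Our proofs adapt several known ideas:

- Random pools in which earlier members are unaffected by later ones come from Peng and Zhang [13].
- Admission by marginal gain is standard in streaming submodular maximization [3].
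- Updating a regression only at uncertain points follows Zhang et al. [19].
- The upper bound on $\kappa$ follows Dudley's approximation of convex bodies [4], through Minty's change of variables [11].
- The example for large $q$ uses the counterexamples to Sard's theorem of Whitney [17] and Grinberg [5]. Yomdin [18] studied related questions about maxima of smooth families.

**Table 1.** Memory used to attain near-optimal regret, ignoring logarithmic factors.

| Method | Contexts | Rewards | Memory | Matching lower bound |
|---|---|---|---|---|
| Liau et al. [8] | None | Finitely many arms | $1$ | Trivial |
| Zhu and Huang [20] | None | $\beta=1$ | $1$ | Trivial |
| AdaQL [14], $H=1$ | Arbitrary | $\beta=1$ | $T^{d/(d+2)}$ | None given |
| This paper | i.i.d. | $\beta\le2$ | $T^{p/(2\beta+d)}$ | Yes |
| This paper | i.i.d. | $\beta>2$, $q\ge p(\lfloor\beta\rfloor+1)$ | $T^{p\beta/(4\beta+2d)}$ | Yes |

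## 3 Preliminaries and Problem Formulation

**Notation and Preliminaries:** Fix integers $p,q\ge1$ and a real $\beta>0$. Put $d=p+q$ and $r=\lceil\beta\rceil-1$. Distances are in the maximum norm unless stated otherwise.

The class $\mathcal F_\beta$ consists of the functions $f:[0,1]^p\times[0,1]^q\to[0,1]$ whose derivatives up to order $r$ are bounded by 1, and whose derivatives of order $r$ are $(\beta-r)$-Hölder with constant 1. Write
$$V_f(s)=\max_a f(s,a),\qquad \operatorname{gap}(s,a)=V_f(s)-f(s,a).$$
The constants $c,C$, and those hidden by $O$, $\lesssim$ and $\asymp$, depend only on $\beta,p,q$. A tilde also hides powers of $\log T$. Throughout, $T\ge2$ and $m\ge1$.

**Memory Model:** In round $t$, a context $s_t$ is drawn independently from a law $\nu$ on $[0,1]^p$. The learner chooses $a_t$ and receives a reward in $[0,1]$ with conditional mean $f(s_t,a_t)$.

- **Learner's Knowledge:** It knows $\beta,p,q,T$ and the current round. It does not know $f\in\mathcal F_\beta$ or $\nu$.
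- **Learner's Capability:** It carries $m$ bits from one round to the next. Computation within a round is unrestricted. It may read a random seed that is independent of the environment.
- **Learner's Goal:** It minimizes $\mathbb E\sum_{t\le T}\operatorname{gap}(s_t,a_t)$. We write $\mathcal R(T,m)$ for the minimax value over all $f$, $\nu$ and reward laws.

**The Selection Number:** A *scale* is a number $w\in\{1,\frac12,\frac14,\dots\}$. It divides $[0,1]^d$ into $N=w^{-d}$ closed cubes.

**Definition 1.** A cube *serves* a context $s$ if it contains a point $(s,a)$ with $\operatorname{gap}(s,a)\le w^\beta$. Let $\kappa(f,w)$ be the least number of cubes that together serve every context, and let $\kappa(w)=\max_{f\in\mathcal F_\beta}\kappa(f,w)$. Let $w_m$ be the smallest scale with $\kappa(w_m)\le m$.

We have $w^{-p}\le\kappa(w)\le w^{-d}$. Replacing cubes by their parents shows that $\kappa(w)\le\kappa(w/2)$.

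## 4 Learning Strategy and Analysis

### 4.1 Upper Bound

The algorithm examines $k$ random cubes at a time, and keeps those that measurably improve its policy. Its inputs are a scale $w\ge T^{-1/(2\beta+d)}$ and a positive integer $k\le N$. Set
$$\iota=\lceil3\ln T\rceil,\qquad I=\lfloor\beta\log_2(1/w)\rfloor,$$
so that $w^\beta\le2^{-I}<2w^\beta$. Each reward is replaced by a random bit $y_t$ with the same mean.

**Local Records:** Let $Q$ be a cube with lowest corner $x_Q$. For $x\in Q$, round each coordinate of $(x-x_Q)/w$ down to a multiple of $2^{-I}$. Let $\phi(x)\in[0,1]^D$ list the monomials of degree at most $r$ in the rounded coordinates.

A *record* consists of a cube, an accuracy $\eta$, and the statistics $\Lambda=D\cdot\mathrm{Id}+\sum\phi_t\phi_t^\top$ and $\sum\phi_ty_t$. The sums run over the record's own plays. On its cube, the record defines
$$\hat f=\phi^\top\Lambda^{-1}\sum\phi_ty_t,\qquad \sigma=(\phi^\top\Lambda^{-1}\phi)^{1/2}\le1,\qquad f^\pm=\hat f\pm B(\sigma+\eta),$$
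where $B=C\sqrt\iota\ge1$.

The record's *certificate* $\ell(s)$ is the maximum of $f^-(s,a)$ over $(s,a)\in Q$, rounded down to a multiple of $2^{-I}$ and clipped to $[0,1]$. It is 0 if there is no such $a$.

**The Archive:** The algorithm keeps a set of records called the archive. Let $L$ be the pointwise maximum of their certificates, with $L=0$ at the start. The *default action* at $s$ is the maximizing action of a record attaining $L(s)$. It is arbitrary if $L(s)=0$.

The archive is *valid* if each of its records satisfies $f^-\le f$ on its cube. In that case the default action has mean reward at least $L(s)$. The *deficit* is $e(L)=\int(V_f-L)\,d\nu$.

**Requests:** Given a threshold $\gamma$, a record *requests* $a$ at $s$ if $(s,a)$ lies in its cube, $\sigma(s,a)>\gamma$, and $f^+(s,a)\ge L(s)$.

> **Algorithm 1: Probe-and-Archive.**
>
> For epochs $i=1,\dots,I$, put $\eta=2^{-i}$ and $n=k/\eta^2$. Repeat the following *slot* $\lceil N\iota/k\rceil$ times.
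>
> 1. **Draw.** Sample cubes $Q_1,\dots,Q_k$ independently and uniformly. Open an empty record of accuracy $\eta$ for each.
> 2. **Probe.** For each $\gamma\in\{2^{-1},\dots,2^{-i}\}$, play $n$ rounds. If some open record makes a request at $s_t$, take the one of smallest index, play an action it requests, and update only that record. Otherwise play the default action.
> 3. **Audit.** Let $G_j=\max(L,\ell_1,\dots,\ell_j)$ and $G_0=L$. Play the default action for $n$ rounds, and accumulate $c_j=\sum_t(G_j-G_{j-1})(s_t)$ for each $j$.
> 4. **Archive.** Add every record with $c_j\ge3\iota/\eta$ to the archive, up to a total capacity of $Ck\iota^{5/2}$ records. Discard the other open records.
>
> After epoch $I$, play the default action. Stop at round $T$. Break ties by a fixed rule.

In the next two lemmas, the algorithm is run without the capacity limit, and past round $T$ if necessary.

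**Lemma 1.** *For each record, the values of $\sigma$ at its plays sum to $O(\iota/\eta)$. With probability at least $1-e^{-\iota}$, it satisfies $f^-\le f\le f^+$ on its cube at all times.*

**Lemma 2.** *Suppose that $\kappa(f,w)\le k$ and that an epoch starts from a valid archive with $L=L_0$. With probability $1-O(\iota/T^2)$, the following hold.*

1. *The archive stays valid, and its final deficit is $O(\iota^{5/2}\eta)$.*
2. *At most $k\,e(L_0)/(\iota\eta)$ records are added.*
3. *Over the epoch, $\sum_t\big(L_0(s_t)-f(s_t,a_t)\big)_+=O(\iota^{5/2}N/\eta)$.*

**Theorem 1.** *Algorithm 1 uses $O(k\iota^{7/2})$ bits. For every $\nu$ and every $f\in\mathcal F_\beta$ with $\kappa(f,w)\le k$, its regret is*
$$O\big(\iota^{9/2}w^{-d-\beta}+\iota^{5/2}Tw^\beta\big).$$

The proofs are in Appendices C, D and E.

**Remark 1.** A useful cube can be lost in two ways. Other records may take the rounds in which it should be probed, or they may take its credit in the audit. The priority order makes both kinds of interference independent of the cube's identity. On average, only a $1/N$ share of the interference then falls on the contexts assigned to that cube.

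### 4.2 Lower Bound

**Theorem 2.** *The following bounds hold even if the learner knows $\nu$.*

1. *If $w\le1/4$ is a scale and $m\le c\,\kappa(w)/\log^2(1/w)$, then $\mathcal R(T,m)\ge cTw^\beta$.*
2. *For every $m$, $\mathcal R(T,m)\ge cT^{(\beta+d)/(2\beta+d)}$.*

The proof is in Appendix F.

**Remark 2.** A function with a large selection number may still have an optimal policy that is easy to describe. The proof flattens such a function until a second action becomes competitive, and then adds independent local penalties. About the learner, part 1 uses only that $m$ bits can index at most $2^m$ policies.

### 4.3 The Trade-off

**Theorem 3.** *For all $\beta,p,q,T$ and $m$,*
$$\mathcal R(T,m)=\widetilde\Theta\big(T^{\frac{\beta+d}{2\beta+d}}+Tw_m^\beta\big).$$

**Theorem 4.** *The selection number satisfies the following bounds.*

1. *If $\beta\le2$, then $\kappa(w)\asymp w^{-p}$.*
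2. *If $\beta>2$, then $w^{-p-(1-2/\beta)\min(p,q)}\lesssim\kappa(w)\lesssim w^{-\min(p\beta/2,\,d)}$.*
3. *If $\beta>2$ and $q\ge p(\lfloor\beta\rfloor+1)$, then $\kappa(w)\asymp w^{-p\beta/2}$.*

The proofs are in Appendices G and H. Substituting Theorem 4 into Theorem 3 gives explicit rates.

**Corollary 1.** *The memory term $Tw_m^\beta$ has order $Tm^{-\beta/p}$ when $\beta\le2$. It has order $Tm^{-2/p}$ when $\beta>2$ and $q\ge p(\lfloor\beta\rfloor+1)$. For every $\beta>2$ and $q\ge1$, it exceeds $Tm^{-\beta/p}$ by a positive power of $m$.*

**Remark 3.** For $p=q=1$ and $\beta=2$, the optimal regret $T^{2/3}$ requires and is attainable with $\widetilde\Theta(T^{1/6})$ bits. The full table has $T^{1/3}$ entries. In contrast, if $q\le p$ and $\beta\to\infty$, the lower exponent in Theorem 4(2) tends to $d$, the exponent of the full table.

### 4.4 Episodic Reinforcement Learning

Consider an MDP with states in $[0,1]^p$, actions in $[0,1]^q$, horizon $H$ and rewards in $[0,1/H]$. Call it *smooth and mixing* if both of the following hold.

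- For every step $h$ and every measurable $U:[0,1]^p\to[0,(H-h)/H]$, the backup $\mathcal T_hU(s,a)=\mathbb E[r_h+U(s_{h+1})\mid s_h=s,a_h=a]$ belongs to $\mathcal F_\beta$.
- The initial law and all transition laws have densities in $[1/C_0,C_0]$ with respect to one unknown probability measure $\mu$.

**Corollary 2.** *The minimax regret over $T$ episodes of a smooth and mixing MDP, with $m$ bits carried between steps, has the order given in Theorem 3. The constants also depend on $H$ and $C_0$.*

The proof is in Appendix I.

## 5 Conclusion

In smooth contextual bandits, learning at the minimax rate needs no more memory than storing a near-optimal policy, up to logarithmic factors. Both are governed by the selection number. For $\beta\le2$, its exponent is the context dimension. For $\beta>2$, continuous actions make it strictly larger.

## A Limitations

For $\beta>2$ and $q<p(\lfloor\beta\rfloor+1)$, Theorem 3 holds, but we have not determined the exponent of $\kappa$. The algorithm needs i.i.d. contexts and knowledge of $\beta$. The hidden constants grow at least exponentially with $d$, and with $H$ in Corollary 2. Our upper bound does not cover MDPs without the mixing condition.

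## B Concentration Inequalities

Let $X_1,\dots,X_n\in[0,1]$ be adapted, with conditional means $\bar X_t$. Each of the inequalities
$$\sum X_t\le2\sum\bar X_t+\iota,\qquad \sum\bar X_t\le2\sum X_t+2\iota\tag{1}$$
holds with probability at least $1-e^{-\iota}$. Indeed, convexity gives the conditional bounds $\mathbb Ee^{X_t}\le e^{2\bar X_t}$ and $\mathbb Ee^{-X_t}\le e^{-\bar X_t/2}$. Markov's inequality applies to the resulting supermartingales.

We also use [1, Theorem 1]. Let $\phi_t$ be predictable, let $\xi_t$ be conditionally centered and 1-sub-Gaussian, and let $\Lambda_n=\Lambda_0+\sum_{t\le n}\phi_t\phi_t^\top$ with $\Lambda_0\succ0$. With probability at least $1-e^{-\iota}$, for all $n$,
$$\Big\|\sum_{t\le n}\phi_t\xi_t\Big\|^2_{\Lambda_n^{-1}}\le\ln\frac{\det\Lambda_n}{\det\Lambda_0}+2\iota.\tag{2}$$

## C Proof of Lemma 1

Since $n\le Nw^{-2\beta}\le T$, a record has at most $IT$ plays. Hence $\ln(\det\Lambda/\det\Lambda_0)\lesssim\iota$. Let $\sigma_t$ be the value of $\sigma$ at a play, before the update. Then
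$$\sum\sigma_t^2\le2\sum\ln(1+\sigma_t^2)=2\ln\frac{\det\Lambda}{\det\Lambda_0}\lesssim\iota.$$
Every play has $\sigma_t>\eta$. Therefore $\sum\sigma_t\lesssim\iota/\eta$, and there are $O(\iota/\eta^2)$ plays.

By Taylor's theorem, $f=\theta^\top\phi+b$ on the cube, where $\|\theta\|_2\le\sqrt D$ and $|b|\lesssim w^\beta\le\eta$. This includes the rounding error. Writing $b_t=b(s_t,a_t)$, we get $\sum b_t^2\lesssim\iota$. With $\xi_t=y_t-f(s_t,a_t)$,
$$|\hat f-\theta^\top\phi|\le\sigma\Big(\big\|\textstyle\sum\phi_t\xi_t\big\|_{\Lambda^{-1}}+\big\|\sum\phi_tb_t\big\|_{\Lambda^{-1}}+D\|\theta\|_{\Lambda^{-1}}\Big).$$
The first term is $O(\sqrt\iota)$ by (2). The second is at most $(\sum b_t^2)^{1/2}$, because $\Lambda\succeq\sum\phi_t\phi_t^\top$. The third is at most $D$. Thus $|\hat f-f|\le B(\sigma+\eta)$. ∎

## D Proof of Lemma 2

The epoch opens $M=k\lceil N\iota/k\rceil$ records, and $N\iota\le M\le2N\iota$. We use $O(M)$ events, each failing with probability at most $e^{-\iota}\le T^{-3}$. Since $N\le T$, the total failure probability is $O(\iota/T^2)$. All integrals are with respect to $\nu$.

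**Validity and part 3.** Validity follows from Lemma 1. Default actions contribute nothing to the sum in part 3. A requested action has $\sigma>\eta$, so
$$f\ge f^+-2B(\sigma+\eta)\ge L_0-4B\sigma.$$
Summing over all records with Lemma 1 gives $O(MB\iota/\eta)$, as required.

**Part 2.** Fix a slot. Let $L$ and $L'$ be the archive's maxima before and after it, and put $\Delta_j=G_j-G_{j-1}$. Applying (1) to the audit gives
$$\int\Delta_j\ge\frac{\iota\eta}k\ \text{ if $j$ is added},\qquad \int\Delta_j\le\frac{8\iota\eta}k\ \text{ otherwise}.\tag{3}$$
If $j$ is added and $\Delta_j(s)>0$, then $G_j(s)=\ell_j(s)\le L'(s)$. The corresponding intervals $(G_{j-1}(s),G_j(s)]$ are disjoint subsets of $(L(s),L'(s)]$. Hence
$$\sum_{j\text{ added}}\Delta_j\le L'-L.\tag{4}$$
Integrate (4), sum over slots, and use $L'\le V_f$. Together with (3), this proves part 2.

**Measuring the interference.** Let $\gamma_t$ be the threshold in probing round $t$. Let $P_{t,j}$ be the set of contexts at which record $j$ would be played in that round. Define
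$$u_j(s)=\frac1n\sum_t\gamma_t\mathbf 1\{s\in P_{t,j}\},\qquad v_j=\Delta_j\mathbf 1\{j\text{ is not added}\},\qquad g_j=2Bu_j+v_j.$$
By Lemma 1, $\sum_t\gamma_t\mathbf 1\{s_t\in P_{t,j}\}\lesssim\iota/\eta$. The set $P_{t,j}$ is determined before $s_t$ is drawn, so (1) gives $\int u_j\lesssim\iota/(\eta n)=\iota\eta/k$. With (3), we obtain
$$\int g_j\le\frac\Gamma k,\qquad\text{where }\Gamma=C\iota^{3/2}\eta.\tag{5}$$

**A pointwise bound.** We claim that if $Q_j$ serves $s$, then
$$V_f(s)-L'(s)\le6B\eta+\sum_{j'\le j}g_{j'}(s).\tag{6}$$
Choose $x=(s,a)\in Q_j$ with $f(x)\ge V_f(s)-\eta$. If $f(x)<L(s)$, the claim is immediate.

Otherwise, record $j$ has $f^+(x)\ge L(s)$ throughout the slot. Let $\bar\sigma$ be its final value of $\sigma(x)$. Since $\sigma(x)$ never increases, the record would make a request at $s$ in every round with $\gamma_t<\bar\sigma$. In each such round, $s\in\bigcup_{j'\le j}P_{t,j'}$. As $\bar\sigma\le1$,
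$$\bar\sigma\le\eta+\sum_{l=1}^i2^{-l}\mathbf 1\{\bar\sigma>2^{-l}\}\le\eta+\sum_{j'\le j}u_{j'}(s).$$
Lemma 1 gives $\ell_j(s)\ge f(x)-2B(\bar\sigma+\eta)-\eta$, where the last term accounts for rounding. By (4), we also have $\ell_j\le G_j\le L'+\sum_{j'\le j}v_{j'}$. These three inequalities prove (6).

**Part 1.** Fix a set $Z$ of at most $k$ cubes that serves every context. Assign each context to the first cube of $Z$ that serves it. This gives a measurable partition $\{S_Q\}$, with $S_Q=\emptyset$ for $Q\notin Z$.

Each cube is missed by all $M$ draws with probability at most $e^{-\iota}$. Suppose that none is missed, and write $h_j=\sum_{j'<j}g_{j'}$. Since $L$ only increases, (6) bounds the final deficit by
$$6B\eta+\sum_{\text{slots}}\sum_j\int_{S_{Q_j}}g_j+\sum_{\text{slots}}\sum_j\int_{S_{Q_j}}h_j.\tag{7}$$
By (1), at most $2Mk/N+\iota\le5k\iota$ draws fall in $Z$. By (5), the first double sum is therefore at most $5\iota\Gamma$.

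For the second double sum, represent the reward bits as $y_t=\mathbf 1\{\zeta_t\le f(s_t,a_t)\}$ with independent uniform variables $\zeta_t$. In each slot, reveal all its pairs $(s_t,\zeta_t)$ first, and then reveal $Q_1,\dots,Q_k$ in order.

A record's plays, certificate and audit counter do not depend on records of larger index. Thus $h_j$ is determined before $Q_j$ is revealed, and $Q_j$ is still uniform at that point. The variables
$$X_j=\Gamma^{-1}\,\mathbf 1\Big\{\int h_j\le\Gamma\Big\}\int_{S_{Q_j}}h_j$$
lie in $[0,1]$ and have conditional means at most $1/N$. By (1), their sum over the epoch is at most $5\iota$. By (5), all the indicators equal 1. Hence (7) is at most $6B\eta+10\iota\Gamma\lesssim\iota^{5/2}\eta$. ∎

## E Proof of Theorem 1

The conclusions of Lemma 2 hold in all $I\lesssim\iota$ epochs with probability $1-O(1/T)$. On this event, epoch $i$ starts with deficit $O(\iota^{5/2}2^{-i})$. This is also true of the first epoch, whose deficit is at most 1.

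Each epoch therefore adds $O(k\iota^{3/2})$ records, and the capacity is never reached. So the capacity limit changes the expected regret by $O(1)$. Every record and counter consists of $O(1)$ dyadic numbers of $O(\iota)$ bits, which proves the memory bound.

In epoch $i$, write
$$\operatorname{gap}(s_t,a_t)=(V_f-L_0)(s_t)+\big(L_0(s_t)-f(s_t,a_t)\big).$$
The first term has conditional mean $e(L_0)$, and the epoch lasts $O(\iota^2N4^i)$ rounds. Lemma 2(3) controls the second term. Thus epoch $i$ contributes $O(\iota^{9/2}N2^i)$, and all epochs together contribute $O(\iota^{9/2}Nw^{-\beta})$.

Each later round contributes $O(\iota^{5/2}w^\beta)$. The failure event contributes $O(1)$ in total. ∎

## F Proof of Theorem 2

### Part 1

Put $\varepsilon=w^\beta$ and choose $f$ with $\kappa(f,w)=\kappa(w)$. All gaps below refer to this $f$. Say that a cube *closely serves* $s$ if it contains a point $(s,a)$ of gap at most $\varepsilon/2$.

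**Choosing the contexts.** Divide the context space into dyadic cells of side at most $w$, so small that $\operatorname{gap}(\cdot,a)$ varies by at most $\varepsilon/2$ on each cell, for every $a$. The set $X_0$ of their centers can be taken to have size $w^{-O(1)}$. A cube that closely serves a center serves its whole cell. Closely serving $X_0$ therefore takes at least $\kappa(w)$ cubes.

For each $s\in X_0$, fix an optimal action $a^*(s)$. Let $a'(s)$ be a best action among those at distance at least $2w$ from $a^*(s)$. Such actions exist because $w\le1/4$. Put
$$\Delta(s)=\max\{\varepsilon/2,\ \operatorname{gap}(s,a'(s))\}.$$
Split $X_0$ into $O(\log(1/w))$ classes of the form $\{s:\Delta\le\Delta(s)<2\Delta\}$, with $\Delta\ge\varepsilon/2$. Some class needs $k'\gtrsim\kappa(w)/\log(1/w)$ cubes to be closely served. Fix this class and its $\Delta$. The hypothesis on $m$ ensures that $k'\ge2$.

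Put $\lambda=2\ln|X_0|/k'$. The class has a nonempty subset $X$ of which no cube closely serves more than a fraction $\lambda$. Otherwise, $k'-1$ greedy choices would leave fewer than $|X_0|e^{-\lambda(k'-1)}\le1$ points unserved. Let $\nu$ be uniform on $X$.

**Choosing the rewards.** Take a smooth partition of unity $\{\psi_v\}$, indexed by the vertices of the grid of side $w$ and obtained by rescaling a fixed one. We require $\psi_v(x)=0$ whenever $\|x-v\|\ge w$. At most $2^d$ of these functions are nonzero at any point.

Let $\rho=2^{-d}/12$ and $\delta=c_1\varepsilon$. Draw independent Bernoulli($\rho$) variables $b_v$, and give Bernoulli rewards with mean
$$f_b=\frac12+\frac{\rho\delta}\Delta f-\delta\sum_vb_v\psi_v.$$
We have $\rho\delta/\Delta\le2c_1$, and $\sum b_v\psi_v$ has Hölder norm $O(w^{-\beta})$. Hence $f_b\in\mathcal F_\beta$ for a small constant $c_1$. Up to a function of $s$, the negative of $f_b$ is the loss
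$$J_b(s,a)=\frac{\rho\delta}\Delta\operatorname{gap}(s,a)+\delta\sum_vb_v\psi_v(s,a).$$

**The best action has small loss.** With probability at least $1-2^d\rho$, the action $a^*(s)$ has loss 0. Otherwise use $a'(s)$. Its loss depends on a disjoint set of bits and has mean at most $3\rho\delta$. Therefore
$$\mathbb E_b\min_aJ_b(s,a)\le2^d\rho\cdot3\rho\delta=\rho\delta/4.\tag{8}$$

**A short list of policies has large loss.** For a policy $\pi$, put
$$\mu_v^\pi=\int\psi_v(s,\pi(s))\,\mathbf 1\{\operatorname{gap}(s,\pi(s))<\Delta\}\,d\nu.$$
These weights sum to the probability that the gap is below $\Delta$. On all other contexts, the first term of $J_b$ is at least $\rho\delta$. It follows that
$$\int J_b(s,\pi(s))\,d\nu\ge\rho\delta-\delta\sum_v(\rho-b_v)\mu_v^\pi.\tag{9}$$

If $\operatorname{gap}(s,a)<\Delta$, then either the gap is below $\varepsilon/2$ or $\|a-a^*(s)\|<2w$. Every context contributing to $\mu_v^\pi$ is thus closely served by one of the at most $6^d$ cubes at distance less than $3w$ from $v$. Consequently $\mu_v^\pi\le6^d\lambda$, and $\sum_v(\mu_v^\pi)^2\le6^d\lambda$.

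For any fixed list of $2^m$ policies, Hoeffding's lemma and the sub-Gaussian maximal inequality give
$$\mathbb E_b\max_\pi\sum_v(\rho-b_v)\mu_v^\pi\le\sqrt{6^d\lambda m}\le\rho/4.\tag{10}$$
The last step uses $\lambda\lesssim\log^2(1/w)/\kappa(w)$ and the hypothesis on $m$.

Fix a round and the learner's seed. The memory then selects one of $2^m$ fixed policies, and the new context is independent of the memory and of $b$. By (8)–(10), the expected regret in this round is at least $\rho\delta/2$. Summing over rounds and choosing a worst $b$ proves part 1.

### Part 2

We use the argument of [2]. Let $w$ be the largest scale with $w\le T^{-1/(2\beta+d)}$. Let $\nu$ be uniform on the centers of the $w^{-p}$ context cells.

For each center, independently choose one of the $A=w^{-q}\ge2$ action cells uniformly at random. Add to the constant $1/2$ a smooth bump of height $\delta=cw^\beta$, supported inside the corresponding cube and peaking at its center. Rewards are Bernoulli.

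Condition on the context sequence, and consider a context that occurs $n$ times. Compare with the instance in which its bump is removed. Each play in the chosen cube contributes at most $4\delta^2$ to the relative entropy. By Pinsker's and Jensen's inequalities, the expected fraction of the $n$ plays that fall in this cube is at most
$$1/A+\delta\sqrt{2n/A}.$$
For small $c$, this is at most $3/4$ whenever $n\le2(1+Tw^p)$. By Markov's inequality, the context of any given round meets that condition with probability at least $1/2$. The regret is therefore at least $\delta T/8$. ∎

## G Proof of Theorem 3

We first show that logarithmic factors in the memory change the regret only by logarithmic factors.

**Lemma 3.** *There is a power of two $C_1\ge4$ such that $\kappa\big(w/(C_1u)\big)\ge u^p\kappa(w)$ for every scale $w$ and every $u\in\{1,2,4,\dots\}$.*

**Proof.** Let $f$ attain $\kappa(w)$. By Whitney's extension theorem [16, Chapter VI], it extends to $\mathbb R^d$ with Hölder norm $O(1)$. Multiplying by a cutoff gives an extension $\tilde f$ that vanishes unless $s\in(-1,2)^p$. For small $c$, the function
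$$g(s,a)=\frac12+c(4u)^{-\beta}\sum_{z\in\{0,\dots,u-1\}^p}\tilde f(4us-4z,a)$$
belongs to $\mathcal F_\beta$. Over each of the $u^p$ blocks $\{s:4us-4z\in[0,1]^p\}$, it is a rescaled copy of $f$.

Take $C_1$ with $(4/C_1)^\beta\le c$, and put $w'=w/(C_1u)$. A cube of side $w'$ meets at most one block. Its part over that block maps into a single cube of side $w$. A gap of at most $(w')^\beta$ for $g$ becomes a gap of at most $w^\beta$ for $f$. Each block therefore needs at least $\kappa(w)$ cubes of its own. ∎

Let $w_T$ be the smallest scale that is at least $T^{-1/(2\beta+d)}$.

**Upper bound.** Let $u$ be the smallest power of two with $u^p\ge C\iota^{7/2}$, where $C$ is the memory constant in Theorem 1. If $C_1uw_m>1$, the trivial bound $T$ suffices. Otherwise put $w=\max(w_T,C_1uw_m)$. Lemma 3 and monotonicity give $\kappa(w)\le m/u^p$. Theorem 1 with $k=\kappa(w)$ then gives the stated regret within $m$ bits.

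**Lower bound.** Theorem 2(2) supplies the first term, which dominates if $w_m\le w_T$. Otherwise put $w=w_m/(2C_1u)$. Lemma 3 gives $\kappa(w)\ge u^p\kappa(w_m/2)>u^pm$. Since $\log(1/w)\lesssim\log T+\log u$, Theorem 2(1) applies for some $u$ that is polylogarithmic in $T$. It gives regret $\widetilde\Omega(Tw_m^\beta)$. ∎

## H Proof of Theorem 4

**Upper bounds.** Put $\alpha=\min(\beta,2)$. Choose a scale $u\le w$ of order $cw^{\beta/\alpha}$, for a small $c$. We show that $\kappa(w)\lesssim u^{-p}$. Together with the trivial bounds, this proves part 1 and the upper bounds in parts 2 and 3.

If $\beta\le1$, an action that is optimal at one point of a context cell of side $u$ has gap at most $2u^\beta$ throughout the cell. One cube per cell suffices.

Now let $\beta>1$, and use Euclidean norms. Fix an optimal action $a^*(s)$ for each $s$, and put $g(s)=\nabla_sf(s,a^*(s))$. Taylor's theorem gives a constant $K$ such that
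$$f(s',a^*(s))\ge V_f(s)+g(s)\cdot(s'-s)-K|s'-s|^\alpha,$$
$$V_f(s)\ge V_f(s')+g(s')\cdot(s-s')-K|s'-s|^\alpha.$$
Adding these inequalities yields
$$0\le\operatorname{gap}(s',a^*(s))\le(g(s')-g(s))\cdot(s'-s)+2K|s'-s|^\alpha.\tag{11}$$

Put $x=s/u$ and $y=g(s)/u^{\alpha-1}$. Classify contexts by the unit grid cells containing $x$ and $y$. Within a class, the right side of (11) is $O(u^\alpha)$, which is at most $w^\beta$. Each class lies in one context cell of side $w$, so one cube serves it.

To count the classes, put $z=y+(2K+1)x$. By (11) and the inequality $t^\alpha\le1+t^2$,
$$(z'-z)\cdot(x'-x)\ge|x'-x|^2-2K.$$
If $z$ and $z'$ lie in one unit cell, this forces $|x'-x|\lesssim1$, and hence $|y'-y|\lesssim1$. So each unit cell for $z$ accounts for $O(1)$ classes. Since $\alpha\le2$, we have $|z|\lesssim1/u$. There are thus $O(u^{-p})$ classes.

**Lower bound in part 2.** Let $j=\min(p,q)$ and $\tau=w^{1-2/\beta}\in[w,1]$. For small $c$, the function
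$$f(s,a)=\frac12+c\tau^\beta\sum_{i\le j}\cos\big(2\pi(a_i-s_i/\tau)\big)$$
belongs to $\mathcal F_\beta$. Its gap is at least $8cw^{\beta-2}\sum_{i\le j}\operatorname{dist}(a_i-s_i/\tau,\mathbb Z)^2$.

Fix a cube. For every context it serves and every $i\le j$, the number $s_i/\tau$ lies within $O(w)$ of a fixed translate of $\mathbb Z$. It also lies in an interval of length $w/\tau\le1$. The possible values of $s_i$ therefore have measure $O(\tau w)$.

A cube thus serves a set of volume $O(\tau^jw^p)$. Hence $\kappa(w)\gtrsim w^{-p}\tau^{-j}$, as claimed.

**Lower bound in part 3.** Let $h=\lfloor\beta\rfloor+1$ and $\varrho=2^{-h/\beta}<1/2$. Let $E\subset[0,1]$ be the Cantor set of points $x=(1-\varrho)\sum_{n\ge0}e_n\varrho^n$ with $e_n\in\{0,1\}$. On $E$, define
$$g(x)=\sum_{n\ge0}e_n2^{-hn},\qquad\chi(x)=0.$$
On each complementary interval $(x_0,x_1)$, interpolate $g$ by a rescaled copy of a fixed smooth step whose derivatives all vanish at both ends. On the same interval, set
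$$\chi(x)=\Big(\frac{(x-x_0)(x_1-x)}{x_1-x_0}\Big)^\beta\ge\big(\operatorname{dist}(x,E)/2\big)^\beta.$$

Suppose two points of $E$ first differ at digit $n$. They are at least $(1-2\varrho)\varrho^n$ apart, and their values of $g$ differ by at most $2\cdot2^{-hn}=2\varrho^{\beta n}$. In particular, $g$ changes by $O((x_1-x_0)^\beta)$ across each complementary interval. Both $F=g$ and $F=\chi$ therefore satisfy
$$|F(x)-F(y)|\lesssim|x-y|^\beta\quad(y\in E),\tag{12}$$
$$|F^{(i)}(x)|\lesssim\operatorname{dist}(x,E)^{\beta-i}\quad(x\notin E,\ 1\le i\le r+1).\tag{13}$$

By induction on $i$, the derivatives of orders $1,\dots,r$ exist and vanish on $E$. Moreover, $F^{(r)}$ is $(\beta-r)$-Hölder. To see this, use (13) with $i=r+1$ when $|x-x'|\le\operatorname{dist}(x,E)/2$, and with $i=r$ at both points otherwise.

Define $G(a_1,\dots,a_h)=\sum_{i=1}^h2^{-i}g(a_i)$. On $E^h$, its values are the sums $\sum_{i,n}e_{i,n}2^{-(hn+i)}$, which fill $[0,1]$. Split the first $ph$ action coordinates into blocks $a^{(1)},\dots,a^{(p)}$ of length $h$, and put
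$$f(s,a)=\frac12-c\sum_{l\le p}\big(s_l-G(a^{(l)})\big)^2-c\sum_{i\le ph}\chi(a_i).$$
For small $c$, this function belongs to $\mathcal F_\beta$, and $V_f\equiv1/2$.

A point of gap at most $w^\beta$ has $\operatorname{dist}(a_i,E)\lesssim w$ for all $i\le ph$. It also has $|s_l-G(a^{(l)})|\lesssim w^{\beta/2}$ for all $l$. By (12), each $G(a^{(l)})$ varies by $O(w^\beta)$ on any cube containing such a point. The contexts served by one cube therefore lie in a box of side $O(w^{\beta/2})$. Hence $\kappa(w)\gtrsim w^{-p\beta/2}$. ∎

## I Proof of Corollary 2

**Lower bound.** Place a bandit instance at step 1, with rewards divided by $H$. Give zero reward at later steps, and draw every state from $\nu$. This MDP is smooth and mixing. A bandit learner that knows $\nu$ can simulate the later steps, so Theorem 2 applies.

**Upper bound.** Take $k=\kappa(w)$. Keep one archive for each step, with maximum $L_h$, and put $L_{H+1}=0$.

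For each $i$, run epoch $i$ at steps $h=H,\dots,1$ in turn, while all other steps play default actions. At step $h$, use the observation $r_h+L_{h+1}(s_{h+1})$, clipped to $[0,1]$. During each such run, the states at step $h$ are i.i.d., with a density in $[1/C_0,C_0]$ with respect to $\mu$.

As long as the conclusions of Lemma 2 hold, induction gives $L_{h+1}\le V^*_{h+1}$. The clipping is then inactive, and the mean observation $f_h=\mathcal T_hL_{h+1}$ satisfies $f_h\in\mathcal F_\beta$ and $f_h\le Q_h^*$. Since $L_{h+1}$ only increases, so does $f_h$, and old records remain valid. Lemma 2 therefore applies to every run.

Put $E_h=\int(V_h^*-L_h)\,d\mu$. Pointwise, $V_h^*-V_{f_h}\le C_0E_{h+1}$. After the run at step $h$,
$$E_h\le C_0E_{h+1}+O(C_0\iota^{5/2}\eta).$$
Thus $E_h\lesssim\iota^{5/2}\eta$ for all $h$, with constants depending on $H$ and $C_0$. The next run at step $h$ starts with deficit at most $C_0E_h$, so the memory bound follows as in Appendix E.

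The regret of an episode is the expectation of
$$\sum_h\big(V_h^*(s_h)-Q_h^*(s_h,a_h)\big)\le\sum_h(V_h^*-L_h)(s_h)+\sum_h\big(L_h(s_h)-f_h(s_h,a_h)\big),$$
where $L_h$ and $f_h$ are taken at the start of the current run. The first sum has mean at most $C_0\sum_hE_h$. The terms of the second sum are nonpositive at default steps, and Lemma 2(3) controls the remaining step. Hence the bounds of Theorem 1 hold, and the argument of Appendix G completes the proof. ∎
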